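# A short convergence proof and a corrected step size condition for the forward-backward splitting midpoint method with superposition perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wei, Duan, Agarwal, Chen and Zheng stated that a perturbed forward-backward midpoint iteration, in a uniformly convex and $p$-uniformly smooth Banach space, converges strongly to a common zero of countably many sums of accretive mappings. That statement is false, even on the real line, so it cannot be proved as it stands. We prove its conclusion under one additional condition, which compares the viscosity parameter $\delta_n$ with the step sizes $r_{n,i}$; the constant in the step size bound is read as that of Xu's inequality. In a Hilbert space of dimension at least two the condition is $\delta_n=o(r_{n,i}^2)$ for each $i$, and a planar example shows that $o$ cannot be replaced by $O$. Several original hypotheses become unnecessary. The proof applies one weighted mean to the iterates, and needs neither an implicit path nor a case distinction on monotonicity. For convex minimization in a Hilbert space, it suffices to add $\delta_n=o(r_{n,i})$ to the original hypotheses.

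**Keywords:** accretive mapping; forward-backward splitting; viscosity approximation; vanishing step size; weighted mean

## 1 Introduction and preliminaries

Throughout, $X\neq\{0\}$ is a real Banach space which is uniformly convex and $p$-uniformly smooth, where $1<p\le2$. Its modulus of convexity is
$$\eta(\varepsilon)=\inf\Big\{1-\tfrac12\|x+y\| : \|x\|\le1,\ \|y\|\le1,\ \|x-y\|\ge\varepsilon\Big\},\qquad 0\le\varepsilon\le2,$$
and we put $\eta(\varepsilon)=1$ for $\varepsilon>2$. Thus $\eta$ is nondecreasing and $0<\eta(\varepsilon)\le\varepsilon/2$ for $\varepsilon>0$.

The space $X$ is reflexive, and its normalized duality mapping $J$ is single-valued and uniformly continuous on bounded sets [1]. Write $J_px=\|x\|^{p-2}Jx$, with $J_p0=0$. By Xu [2], $p$-uniform smoothness is equivalent to the existence of $K_p>0$ such that
$$\|x+y\|^p\le\|x\|^p+p\langle y,J_px\rangle+K_p\|y\|^p,\qquad x,y\in X. \tag{1.1}$$
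From $2\langle x,J(x+y)\rangle\le\|x\|^2+\|x+y\|^2$ we also get
$$\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle. \tag{1.2}$$

The sets of fixed points and zeros of a mapping $T$ are written $F(T)$ and $N(T)$. With $x,y$ ranging over its domain, $T$ is called

1. *accretive* if $\langle x'-y',J(x-y)\rangle\ge0$ whenever $x'\in Tx$ and $y'\in Ty$, and *m-accretive* if also $I+rT$ is onto for all $r>0$ (here $T$ may be set-valued);
2. *$\theta$-inversely strongly accretive*, where $\theta>0$, if $\langle Tx-Ty,J_p(x-y)\rangle\ge\theta\|Tx-Ty\|^p$;
3. *$\gamma$-strongly accretive*, where $0<\gamma<1$, if $\langle Tx-Ty,J(x-y)\rangle\ge\gamma\|x-y\|^2$;
4. *$\mu$-strictly pseudo-contractive*, where $0<\mu<1$, if $\langle Tx-Ty,J(x-y)\rangle\le\|x-y\|^2-\mu\|(I-T)x-(I-T)y\|^2$.

For m-accretive $A$, the resolvent $J_r^A=(I+rA)^{-1}$ is non-expansive on $X$.

We fix the following data:

- a nonempty closed convex set $D\subset X$ with a non-expansive retraction $Q_D:X\to D$;
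- a contraction $f:X\to X$ with coefficient $k\in(0,1)$;
- for $i\in\mathbb N$, an m-accretive mapping $A_i$ with domain in $D$ and a $\theta_i$-inversely strongly accretive mapping $C_i:D\to X$, such that $\Omega:=\bigcap_iN(A_i+C_i)\ne\emptyset$;
- for $i\in\mathbb N$, a $\gamma_i$-strongly accretive and $\mu_i$-strictly pseudo-contractive mapping $W_i:X\to X$, with $\gamma_i+\mu_i>1$.

The problem is to approximate a point $q_0\in\Omega$ such that
$$\langle q_0-f(q_0),J(q_0-z)\rangle\le0\qquad\text{for all }z\in\Omega. \tag{1.3}$$
There is at most one such point: adding the inequalities for two solutions $q,q'$ gives $(1-k)\|q-q'\|^2\le0$.

In 2012, López et al. [3] proved weak and strong convergence theorems for forward-backward methods with one pair $A,C$ in Banach spaces. In 2017, Wei et al. [4] proposed the following algorithm for infinitely many pairs:
$$\begin{cases}
x_1\in D,\\
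u_n=Q_D(\alpha_nx_n+\beta_na_n),\\
v_n=\vartheta_nu_n+\nu_nT_n\big(\frac{u_n+v_n}2\big)+\xi_nb_n,\\
x_{n+1}=\delta_nf(x_n)+(1-\delta_n)(I-\zeta_nW)T_n\big(\frac{u_n+v_n}2\big),
\end{cases} \tag{1.4}$$
where
$$W=\sum_{i=1}^\infty\omega_i^{(1)}W_i,\qquad T_n=\sum_{i=1}^\infty\omega_i^{(2)}T_{n,i},\qquad T_{n,i}=J^{A_i}_{r_{n,i}}(I-r_{n,i}C_i).$$
Here $a_n\in X$ and $b_n\in D$ are errors, $r_{n,i}>0$, and the other scalar parameters lie in $(0,1)$. Put $\bar r_i=(p\theta_i/K_p)^{1/(p-1)}$. The main result [4, Theorem 2.2] asserts that $x_n\to q_0$ under the conditions

- (i) $\alpha_n+\beta_n\le1$ and $\vartheta_n+\nu_n+\xi_n=1$;
- (ii) $\sum_i\omega_i^{(1)}=\sum_i\omega_i^{(2)}=1$;
- (iii) $\|a_n\|$, $\|b_n\|$, $1-\alpha_n$ and $\xi_n$ are summable, and $\lim_n\sum_ir_{n,i}=0$;
- (iv) $\delta_n\to0$ and $\sum_n\delta_n=\infty$;
- (v) $1-\alpha_n+\|a_n\|=o(\delta_n)$, $\xi_n=o(\delta_n)$, $\zeta_n=o(\xi_n)$ and $\nu_n\not\to0$;
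- (vi) $\sum_i\omega_i^{(1)}\|W_i\|<\infty$ and $r_{n,i}\le\bar r_i$.

Two conventions need comment. In [4], $\|W_i\|$ serves as a constant with $\|W_ix\|\le\|W_i\|\|x\|$. Also, we take $K_p$ from (1.1), as in [3], where the bound $\bar r_i$ originates. In [4] it is introduced through the bound $\rho_X(t)\le K_pt^p$ on the modulus of smoothness. Read literally, this allows $K_2=1/2$, $A=0$, $C=I$ and $r=4$ in a Hilbert space, and then $J_r^A(I-rC)=-3I$ is not non-expansive.

**Under either reading, [4, Theorem 2.2] is false** (Example 2.3). Nothing in (i)–(vi) prevents the step sizes from vanishing so quickly that $f$ holds the iterates away from $\Omega$. We repair this by requiring

- (vii) $\delta_n=o\big(\eta(\varepsilon r_{n,i})\big)$ as $n\to\infty$, for each fixed $i\in\mathbb N$ and $\varepsilon>0$.

In return, (iii), (v) and (vi) can be replaced by their consequences

- (v′) $1-\alpha_n+\|a_n\|+\xi_n+\zeta_n=o(\delta_n)$, and $\{b_n\}$ is bounded;
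- (vi′) $\sum_i\omega_i^{(1)}\|W_i0\|<\infty$, $r_{n,i}\le\bar r_i$, and $\limsup_nr_{n,i}<\bar r_i$ for each $i$.

The simplest earlier treatment of such iterations that we know is due to Aoyama and Toyoda [5, 6], following Saejung [7]. They consider
$$x_{n+1}=\delta_nu+(1-\delta_n)V_nx_n \tag{1.5}$$
for a strongly non-expansive sequence $\{V_n\}$, for instance resolvents with step sizes bounded away from zero. The limit is supplied by Reich's theorem [8] on the implicit path. The iterates are then compared with that path, and the lemmas of Maingé [9] and Xu [10] give convergence. Countable families and contractions are handled by further reductions due to Bruck [11] and Suzuki [12]. The argument in [4] also passes through an implicit path and Maingé's lemma. As for vanishing step sizes, quadratic and linear thresholds like ours were recently obtained for other viscosity schemes in [13], where sharpness is tested on a scalar recursion similar to that in Example 2.3.

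Our proof borrows the classical device of minimizing a mean of squared distances, used for the implicit path by Takahashi and Ueda [14] and in [4]. The step we have not seen elsewhere is to apply it to the explicit iterates, with a mean built from $\{\delta_n\}$. A single inequality, (2.6) below, then yields both the existence of $q_0$ and convergence to it. Section 2 contains the convergence theorems and the counterexamples, and Section 3 treats convex minimization.

We use four lemmas, all proved here. The first is a standard form of uniform convexity, and the second is a variant of estimates in [3].

**Lemma 1.1** *Let $R>0$, $\|a\|,\|b\|\le R$ and $g=R\eta(\|a-b\|/R)$. Then*
$$\Big\|\frac{a+b}2\Big\|\le\max\{\|a\|,\|b\|\}-g,\qquad \Big\|\frac{a+b}2\Big\|^2\le\frac{\|a\|^2+\|b\|^2-g^2}2.$$

*Proof* Let $d=\max\{\|a\|,\|b\|\}$, and write $(a+b)/2=me$ with $m\ge0$ and $\|e\|=1$. The points $a+(R-d)e$ and $b+(R-d)e$ have norm at most $R$, so the norm $m+R-d$ of their midpoint is at most $R-g$. This is the first inequality. With $c=(\|a\|+\|b\|)/2\ge m$, the second follows from
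$$\tfrac12(\|a\|^2+\|b\|^2)-m^2=(d-c)^2+c^2-m^2\ge(d-c)^2+(c-m)^2\ge\tfrac12(d-m)^2.\qquad\square$$

**Lemma 1.2** *Let $A$ be m-accretive with domain in $D$, and let $C:D\to X$ be $\theta$-inversely strongly accretive. For $0<r\le\bar r:=(p\theta/K_p)^{1/(p-1)}$, put $U_r=J_r^A(I-rC):D\to D$.*

(a) *$U_r$ is non-expansive and $F(U_r)=N(A+C)$.*

(b) *$\|y-U_{\bar r}y\|\le(\bar r/r)\|y-U_ry\|$ for $y\in D$.*

(c) *Given $R,\varepsilon>0$ and $0<r'<\bar r$, there is $c>0$ such that*
$$\|U_ry-z\|\le\|y-z\|-c\,\eta(\varepsilon r/R)$$
*whenever $r\le r'$, $z\in N(A+C)$, $y\in D$, $\|y-z\|\le R$ and $\|y-U_ry\|\ge2\varepsilon r$.*

*Proof* The relation $w=U_ry$ means that $(y-w)/r-Cy\in Aw$, which identifies the fixed points. For $y,z\in D$, put $a=y-z-r(Cy-Cz)$ and $b=U_ry-U_rz$. Accretivity gives $\langle a-b,Jb\rangle\ge0$, whence $\|b\|\le\|a\|$ and $\|b\|\le\|(a+b)/2\|$. By (1.1),
$$\|b\|^p\le\|a\|^p\le\|y-z\|^p-r(p\theta-K_pr^{p-1})\|Cy-Cz\|^p. \tag{1.6}$$
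This proves (a).

For $w=U_ry$, the inclusion above gives $w=J_{\bar r}^A\big(w+\frac{\bar r}r(y-w)-\bar rCy\big)$. Hence $\|w-U_{\bar r}y\|\le(\frac{\bar r}r-1)\|y-w\|$, and (b) follows.

In (c) we have $y-U_ry=(a-b)+r(Cy-Cz)$. If $\|a-b\|\ge\varepsilon r$, Lemma 1.1 gives $\|b\|\le\|y-z\|-R\eta(\varepsilon r/R)$. Otherwise $\|Cy-Cz\|\ge\varepsilon$, and (1.6) gives
$$pR^{p-1}(\|y-z\|-\|b\|)\ge\|y-z\|^p-\|b\|^p\ge r\big(p\theta-K_p(r')^{p-1}\big)\varepsilon^p.$$
Since $r\ge(2R/\varepsilon)\eta(\varepsilon r/R)$, this proves (c). $\square$

By a *mean* we understand a linear functional $M$ on bounded real sequences with $\liminf t_n\le Mt_n\le\limsup t_n$. Shift invariance is not required. The limit $L$ along a free ultrafilter on $\mathbb N$ is an example.

**Lemma 1.3** (cf. [14]) *Let $M$ be a mean and $\{z_n\}\subset X$ be bounded. There is $q\in X$ such that*

(a) *$Sq=q$ for every non-expansive $S:X\to X$ with $M\|z_n-Sz_n\|=0$;*

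(b) *$M\langle h,J(z_n-q)\rangle=0$ for every $h\in X$.*

*Proof* The function $\Phi(x)=M\|z_n-x\|^2$ is continuous, convex and coercive, so it has a minimizer $q$. The minimizer is unique by the second inequality of Lemma 1.1. In (a), the bound $\|z_n-Sq\|\le\|z_n-Sz_n\|+\|z_n-q\|$ gives $\Phi(Sq)\le\Phi(q)$, so $Sq=q$. For $t>0$, (1.2) gives
$$0\le\Phi(q-th)-\Phi(q)\le2tM\langle h,J(z_n-q+th)\rangle.$$
Divide by $t$ and let $t\to0$, using the uniform continuity of $J$. Doing the same with $-h$ yields (b). $\square$

**Lemma 1.4** *Let $\lambda_n\in(0,1)$ with $\sum_n\lambda_n=\infty$, and let $L$ be the limit along a free ultrafilter. There is a mean $M$ such that*
$$Ls_n\le Ms_n+Mt_n$$
*for all bounded real sequences satisfying $s_{n+1}\le s_n+\lambda_nt_n$ for large $n$.*

*Proof* For a bounded sequence $t$, let $\Lambda_1t=0$ and $\Lambda_{n+1}t=(1-\lambda_n)\Lambda_nt+\lambda_nt_n$. Define the linear functional $Mt_n=L(\Lambda_nt)$.

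Suppose $\sigma$ is bounded and $\sigma_{n+1}\le(1-\lambda_n)\sigma_n+\lambda_nt_n$ for large $n$. For these $n$,
$$\sigma_{n+1}-\Lambda_{n+1}t\le(1-\lambda_n)(\sigma_n-\Lambda_nt).$$
Since $\prod_n(1-\lambda_n)=0$, we get $L\sigma_n\le Mt_n$. Taking $\sigma$ constant shows that $\liminf t_n\le Mt_n$, so by linearity $M$ is a mean. Taking $\sigma=s$, with $s+t$ in place of $t$, gives the assertion. $\square$

## 2 Strong convergence theorems

Suppose that (ii) holds, $r_{n,i}\le\bar r_i$ and $\sum_i\omega_i^{(1)}\|W_i0\|<\infty$. By Lemma 1.2(a), each $T_n$ is a well-defined non-expansive self-mapping of $D$ which fixes every point of $\Omega$. Likewise,
$$S_i:=J_{\bar r_i}^{A_i}(I-\bar r_iC_i)Q_D:X\to D$$
is non-expansive with $F(S_i)=N(A_i+C_i)$. The two assumptions on $W_i$ give
$$\mu_i\|(I-W_i)x-(I-W_i)y\|^2\le(1-\gamma_i)\|x-y\|^2,$$
so $I-W_i$ is non-expansive. Hence $W$ is well defined and $2$-Lipschitz, and $I-\zeta W=(1-\zeta)I+\zeta(I-W)$ is non-expansive for $0\le\zeta\le1$.

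We first recover the result on the implicit scheme, [4, Theorem 2.1]. It needs no additional hypothesis, and it is not used in the proof of Theorem 2.2.

**Theorem 2.1** *Assume (ii), $r_{n,i}\le\bar r_i$ and $\sum_i\omega_i^{(1)}\|W_i0\|<\infty$, and fix $n$. For $t,\kappa_t\in(0,1)$, the equation*
$$u_t=tf(u_t)+(1-t)(I-\kappa_tW)T_nQ_Du_t$$
*has a unique solution. If $\kappa_t/t\to0$ as $t\to0$, then $u_t$ converges strongly to the unique solution $q_0\in\Omega$ of (1.3).*

*Proof* Put $S=T_nQ_D$. As in [11], $F(S)=\Omega$. Indeed, if $Sq=q$ and $z\in\Omega$, then $q\in D$ and $\|q-z\|^2=\sum_i\omega_i^{(2)}\langle T_{n,i}q-z,J(q-z)\rangle$. No pairing exceeds $\|q-z\|^2$, so all equal it. Thus $\|\frac12(T_{n,i}q+q)-z\|\ge\|q-z\|$, and Lemma 1.1 forces $T_{n,i}q=q$.

The contraction principle gives $u_t$. For $z\in\Omega$, subtract $z$ from the equation and pair with $J(u_t-z)$. This gives the second inequality in
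$$(1-k)\|u_t-z\|^2+\langle z-f(z),J(u_t-z)\rangle\le\langle u_t-f(u_t),J(u_t-z)\rangle\le\frac{\kappa_t}t\|Wz\|\|u_t-z\|, \tag{2.1}$$
and the first holds because $f$ is a contraction. So $u_t$ stays bounded as $t\to0$, and $u_t-Su_t\to0$.

Let $t_m\to0$, and apply Lemma 1.3 to $\{u_{t_m}\}$ with a free ultrafilter limit $L$ as the mean. We obtain $q\in\Omega$, and (2.1) with $z=q$ gives $L\|u_{t_m}-q\|^2=0$. The second inequality in (2.1) now shows that $q$ solves (1.3). That solution is unique, and $\{t_m\}$ and $L$ were arbitrary, so $u_t\to q_0$. $\square$

**Theorem 2.2** *Assume (i), (ii), (iv), (v′) and (vi′), all of which hold under (i)–(vi). Then (1.4) defines a bounded sequence $\{x_n\}$, and the following hold.*

(a) *Under (vii), $\{x_n\}$ converges strongly to the unique solution $q_0\in\Omega$ of (1.3).*

(b) *Without (vii), the same conclusion holds if and only if $x_n-S_ix_n\to0$ for every $i$.*

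*Proof* Put
$$y_n=\frac{u_n+v_n}2,\qquad w_n=(I-\zeta_nW)T_ny_n,\qquad\lambda_n=(1-k)\delta_n.$$
Fix a free ultrafilter limit $L$, and let $M$ be the mean of Lemma 1.4. There are three steps.

**Step 1.** *The iterates are well defined and bounded.*

The point $v_n$ is the fixed point of a contraction of $D$ with coefficient $\nu_n/2$. For $z\in\Omega$,
$$\|u_n-z\|\le\|x_n-z\|+(1-\alpha_n)\|z\|+\|a_n\|,$$
$$2\|y_n-z\|\le(1+\vartheta_n)\|u_n-z\|+\nu_n\|y_n-z\|+\xi_n\|b_n-z\|,$$
$$\|w_n-z\|\le\|y_n-z\|+\zeta_n\|Wz\|.$$
Since $1\le1+\vartheta_n\le2-\nu_n$, condition (v′) yields
$$\|y_n-z\|\le\|x_n-z\|+o(\delta_n),\qquad\|w_n-z\|\le\|x_n-z\|+o(\delta_n), \tag{2.2}$$
with error terms that do not involve the iterates. Hence $\|x_{n+1}-z\|\le(1-\lambda_n)\|x_n-z\|+\lambda_nB$ for some constant $B$, and so $\|x_n-z\|\le\max\{\|x_1-z\|,B\}$. It follows from (1.4) and (2.2) that
$$\|x_{n+1}-T_ny_n\|=O(\delta_n),\qquad\|x_{n+1}-z\|\le\|x_n-z\|+O(\delta_n). \tag{2.3}$$

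**Step 2.** *Under (vii),*
$$M\|x_{n+1}-S_ix_{n+1}\|=0\qquad\text{for every }i. \tag{2.4}$$

Fix $z\in\Omega$, $R>\sup_n\|y_n-z\|$, $i\in\mathbb N$ and $\varepsilon>0$. Let $\chi_n=1$ if $\|y_n-T_{n,i}y_n\|\ge2\varepsilon r_{n,i}$, and $\chi_n=0$ otherwise. Apply Lemma 1.2(c) to the $i$th term of $T_n$ and non-expansiveness to the others. For large $n$,
$$\|T_ny_n-z\|\le\|y_n-z\|-c\,\omega_i^{(2)}\eta(\varepsilon r_{n,i}/R)\chi_n.$$
By (2.2), (2.3) and (vii), there is a constant $B'$ such that, for each $P>0$ and all sufficiently large $n$,
$$\|x_{n+1}-z\|\le\|x_n-z\|+\lambda_n(B'-P\chi_n). \tag{2.5}$$
Lemma 1.4 gives $P\,M\chi_n\le B'+M\|x_n-z\|$. Since $P$ is arbitrary, $M\chi_n=0$.

Both $\|y_n-T_{n,i}y_n\|$ and $\|y_n-S_iy_n\|$ are at most $2\varepsilon\bar r_i+2R\chi_n$, the latter by Lemma 1.2(b). Since $\varepsilon$ is arbitrary, both have mean zero. For every $m$,
$$\|y_n-T_ny_n\|\le\sum_{j\le m}\omega_j^{(2)}\|y_n-T_{n,j}y_n\|+2R\sum_{j>m}\omega_j^{(2)}.$$
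Thus $M\|y_n-T_ny_n\|=0$, and $M\|x_{n+1}-y_n\|=0$ by (2.3). Now (2.4) follows from
$$\|x_{n+1}-S_ix_{n+1}\|\le2\|x_{n+1}-y_n\|+\|y_n-S_iy_n\|.$$

**Step 3.** *If (2.4) holds, then (1.3) has a solution $q\in\Omega$, and $L\|x_n-q\|^2=0$.*

For $z\in\Omega$, (1.2) and (2.2) give
$$\begin{aligned}
\|x_{n+1}-z\|^2&\le(1-\delta_n)^2\|w_n-z\|^2+2\delta_n\langle f(x_n)-z,J(x_{n+1}-z)\rangle\\
&\le\|x_n-z\|^2+2\delta_n\big[\langle f(x_n)-z,J(x_{n+1}-z)\rangle-\|x_n-z\|^2+o(1)\big].
\end{aligned}$$
By Lemma 1.4,
$$L\|x_n-z\|^2\le M\|x_n-z\|^2+\frac2{1-k}M\big[\langle f(x_n)-z,J(x_{n+1}-z)\rangle-\|x_n-z\|^2\big]. \tag{2.6}$$

Let $q$ be the point given by Lemma 1.3 for $M$ and $z_n=x_{n+1}$. By (2.4), $q\in\Omega$. Lemma 1.3(b) with $h=f(q)-q$, followed by (2.3), gives
$$M\langle f(x_n)-q,J(x_{n+1}-q)\rangle=M\langle f(x_n)-f(q),J(x_{n+1}-q)\rangle\le kM\|x_n-q\|^2.$$
So (2.6) with $z=q$ yields
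$$L\|x_n-q\|^2\le-M\|x_n-q\|^2.$$
Both sides must vanish. By (2.3), $M\|x_{n+1}-q\|^2=0$ as well.

We may therefore replace $x_n$ and $x_{n+1}$ by $q$ throughout (2.6). Indeed, let $G:X^2\to\mathbb R$ be continuous and bounded on bounded sets. For each $\varepsilon>0$ there is $B_\varepsilon$ with
$$|G(x_n,x_{n+1})-G(q,q)|\le\varepsilon+B_\varepsilon\big(\|x_n-q\|^2+\|x_{n+1}-q\|^2\big),$$
so $MG(x_n,x_{n+1})=G(q,q)$. Thus (2.6) becomes
$$0\le\langle f(q)-z,J(q-z)\rangle-\|q-z\|^2=\langle f(q)-q,J(q-z)\rangle,\qquad z\in\Omega,$$
which is (1.3). This proves Step 3.

Under (vii), Steps 2 and 3 apply to every free ultrafilter. By uniqueness they always give the same point $q_0$. Every infinite subset of $\mathbb N$ belongs to a free ultrafilter, so $x_n\to q_0$, which proves (a).

If $x_n-S_ix_n\to0$ for every $i$, then (2.4) holds for every mean and the same argument applies. Conversely, $\|x_n-S_ix_n\|\le2\|x_n-q_0\|$. This proves (b). $\square$

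**Example 2.3** *Conditions (i)–(vi) do not imply convergence to a point of $\Omega$, even if (vii) holds with $O$ in place of $o$.*

Let $X=D$ be $\mathbb R$ or the Euclidean plane $\mathbb C$, with $p=2$ and $K_2=1$. This constant is admissible under both conventions. Take
$$f\equiv1,\quad C_i=0,\quad\theta_i=1,\quad W_i=I,\quad\gamma_i=\mu_i=\tfrac34,\quad a_n=b_n=0,\quad x_1=1,$$
$$\delta_n=\frac1{n+1},\quad1-\alpha_n=\beta_n=\xi_n=\delta_n^2,\quad\zeta_n=\delta_n^3,\quad\nu_n=\tfrac12,\quad\vartheta_n=\tfrac12-\delta_n^2.$$
With $\omega_i^{(1)}=\omega_i^{(2)}=\omega_i$, complete the data in either of two ways.

(a) On $\mathbb R$, let $A_i=I$, $\omega_i=2^{-i}$ and $r_{n,i}=4^{-i}\delta_n$.

(b) On $\mathbb C$, let $A_{2j-1}x=\sqrt{-1}\,x$ and $A_{2j}x=-\sqrt{-1}\,x$. For $i\in\{2j-1,2j\}$, let $\omega_i=2^{-j-1}$ and $r_{n,i}=2^{-j}\sqrt{\delta_n}$.

In both cases (i)–(vi) hold and $\Omega=\{0\}$. For $t\le2$, we have $\eta(t)=t/2$ on the line and $\eta(t)=1-\sqrt{1-t^2/4}$ in the plane. Hence $\delta_n=O(\eta(\varepsilon r_{n,i}))$ for all $i$ and $\varepsilon$. In both cases $T_n=\tau_nI$, where
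$$\tau_n=\sum_{j=1}^\infty\frac{2^{-j}}{1+4^{-j}\delta_n}=1-\frac{\delta_n}7+O(\delta_n^2).$$
Solving the midpoint equation gives
$$y_n=\frac{3-2\delta_n^2}{4-\tau_n}\,\alpha_nx_n=\Big(1-\frac{\delta_n}{21}+O(\delta_n^2)\Big)x_n.$$
Since $x_{n+1}=\delta_n+(1-\delta_n)(1-\delta_n^3)\tau_ny_n$, we have $0<x_n\le1$ and
$$x_{n+1}-\tfrac{21}{25}=\big(1-\tfrac{25}{21}\delta_n\big)\big(x_n-\tfrac{21}{25}\big)+O(\delta_n^2).$$
As $\sum\delta_n=\infty$ and $\sum\delta_n^2<\infty$, it follows that $x_n\to\frac{21}{25}\notin\Omega$.

**Remark 2.4** The example locates the gap in [4]. Step 4 of the proof of Theorem 2.2 there lets $n\to\infty$ before $t\to0$, although the implicit path $u_t=u_t^n$ is known to converge only for fixed $n$. In Example 2.3,
$$u_t^n=\frac t{1-(1-t)(1-\kappa_t)\tau_n}.$$
If $\kappa_t/t\to0$, then $\lim_{t\to0}u_t^n=0$ for each $n$, while $\lim_{t\to0}\lim_{n\to\infty}u_t^n=1$.

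**Remark 2.5** The hypotheses of Theorem 2.2 compare with those of [4] as follows.

1. Condition (vii) is compatible with $\sum_ir_{n,i}\to0$ in every space considered here. Choose $\sigma_n\in(0,1]$ tending to zero so slowly that $\delta_n=o(\eta(\sigma_n^2))$, and put $r_{n,i}=\sigma_n\min\{2^{-i},\bar r_i\}$.
2. The step sizes need not vanish. If $\inf_nr_{n,i}>0$ for each $i$, then (vii) follows from (iv).
3. In a Hilbert space of dimension at least two, (vii) reads $\delta_n=o(r_{n,i}^2)$. On the line it reads $\delta_n=o(r_{n,i})$. We do not claim that (vii) is necessary for each individual problem; the exact criterion is Theorem 2.2(b).
4. The summability conditions in (iii), the condition $\nu_n\not\to0$ and the assumption in [4] that $Q_D$ is sunny are not needed.

## 3 Applications

Let $X$ be a Hilbert space, with $p=2$, $K_2=1$ and $Q_D$ the metric projection. Let $h_i:X\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous, with effective domain in $D$. Let $g_i:X\to\mathbb R$ be convex with a $(1/\theta_i)$-Lipschitz gradient. Then $A_i=\partial h_i$ is m-accretive, and $C_i=\nabla g_i$ is $\theta_i$-inversely strongly accretive by the Baillon–Haddad theorem [15]. The set $\Omega$ consists of the common minimizers of the functions $h_i+g_i$.

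**Theorem 3.1** *In this setting, suppose that a common minimizer exists, that (i)–(vi) hold, and that $\delta_n=o(r_{n,i})$ for each $i$. Then the sequence (1.4) converges strongly to the common minimizer that solves (1.3).*

*Proof* Only Step 2 above needs a change. Fix $i$, drop it from $h_i,g_i,\theta_i$, and put $\phi=h+g$. Let $r\le\theta$, $y\in D$ and $w=U_ry$. For $z$ in the effective domain of $h$,
$$h(w)-h(z)\le\Big\langle\frac{y-w}r-\nabla g(y),w-z\Big\rangle,\qquad g(w)-g(z)\le\langle\nabla g(y),w-z\rangle+\frac{\|y-w\|^2}{2r}.$$
Adding these gives the familiar inequality (cf. [16])
$$2r\big(\phi(w)-\phi(z)\big)\le\Delta:=\|y-z\|^2-\|w-z\|^2. \tag{3.1}$$
Now let $z\in\Omega$. Using (3.1) first with $(w,w,\theta)$ in place of $(y,z,r)$, and then as written, we get
$$\|w-U_\theta w\|^2\le2\theta\big(\phi(w)-\min\phi\big)\le\theta\Delta/r.$$
With $a,b$ as in the proof of Lemma 1.2, we have $\|b\|^2\le\|a\|^2-\|a-b\|^2$. Together with (1.6), this gives
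$$\Delta\ge\|a-b\|^2+r^2\|\nabla g(y)-\nabla g(z)\|^2\ge\tfrac12\|y-w\|^2.$$
Since $\bar r_i=2\theta$, Lemma 1.2(b) now yields
$$\|y-w\|+\|y-S_iy\|\le3\|y-w\|+2\|w-U_\theta w\|\le7\sqrt{\theta\Delta/r}.$$

In Step 2, redefine $\chi_n$ as the indicator of $\|y_n-T_{n,i}y_n\|+\|y_n-S_iy_n\|\ge\varepsilon$. By (iii), $r_{n,i}\le\theta$ for large $n$. For these $n$, the last estimate and $\Delta\le2R(\|y-z\|-\|w-z\|)$, taken at $y=y_n$, give
$$\|T_{n,i}y_n-z\|\le\|y_n-z\|-\frac{\varepsilon^2r_{n,i}}{98R\theta}\chi_n.$$
Since $\delta_n=o(r_{n,i})$, (2.5) holds and $M\chi_n=0$. Both $\|y_n-T_{n,i}y_n\|$ and $\|y_n-S_iy_n\|$ are at most $\varepsilon+2R\chi_n$, so they have mean zero. The rest of the proof is unchanged. $\square$

**Remark 3.2** The iterates of Example 2.3(a) are positive, so they are also the iterates for $g_i=0$ and the nonsmooth functions $h_i(x)=x^2/2+\max\{-x,0\}$. Thus [4, Theorem 3.10] also fails as stated, and $o$ cannot be replaced by $O$ in Theorem 3.1. We make no claim about the integro-differential application in [4].
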